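# POLYNOMIAL-TIME RECOVERY OF CAUSAL GRAPHS WITH LATENT HIERARCHIES AND CYCLES VIA SURROGATE SEQUENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recovering a causal graph with latent variables raises two questions: whether the data determine the graph, and whether it can be found efficiently. For linear non-Gaussian models, known efficient methods need special children, such as pure children or the homologous surrogates of Li, Wang & Liu (2025). We replace these with surrogate sequences, which assign a width to each variable. We prove that a graph with $N$ variables of width at most $r$ can be recovered from the observed distribution in $N^{O(r)}$ operations. Latent variables may have observed parents and no observed children. Cycles are allowed, up to the unavoidable ambiguity of reversing them. Our guarantee for $r=1$ already covers every graph in the full-recovery theorem of Li, Wang & Liu and every acyclic graph with two pure children per latent variable. The result is tight in two senses. All widths are finite exactly when the model is the unique sparsest explanation of its mixing matrix. Also, under the randomized Exponential Time Hypothesis, no algorithm runs in time $N^{o(r)}$.

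## 1 INTRODUCTION

Many scientific questions concern causes that cannot be manipulated or measured. Causal discovery with latent variables seeks to infer such causes, and the relations among them, from observational data. For linear non-Gaussian models, existing results fall into two categories.

The first category describes what is identifiable. Adams et al. (2021) characterize the acyclic models that are the unique sparsest explanation of their data, and Dai et al. (2026) characterize distributional equivalence for arbitrary graphs. Their procedures start from overcomplete independent component analysis (ICA) and continue with a combinatorial search. We know of no polynomial worst-case bound for these searches.

The second category gains efficiency from structural assumptions. Li & Liu (2025) give a polynomial-time algorithm based on pure children. Li, Wang & Liu (2025), henceforth LWL, use homologous surrogates, which may have several parents. Their main theorem (their Thm. 5) recovers the whole graph. It requires acyclicity, no edges from observed to latent variables, and suitable observed children for every latent variable. They leave latent hierarchies and cycles open.

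We connect the two categories. LWL determine the effect of one latent variable on another from two observed children of the second that are not children of the first. We extend this idea in three ways. A surrogate may itself be latent. A group of $s$ latent variables may share $s+1$ surrogates. Finally, latent variables may be processed in any order, and the order may depend on the variable whose children are sought. The largest group needed is that variable's *width*.

Our contributions are as follows.

- We recover every graph of width at most $r$ in $N^{O(r)}$ operations (Thm. 3). The case $r=1$ strictly extends the graph class of LWL and includes latent hierarchies and cycles. To our knowledge, this is the first polynomial-time recovery guarantee that allows cycles through latent variables.
- We show that finite width is equivalent to identifiability (Thm. 4), so increasing $r$ reaches every identifiable graph.
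- We show that the exponent must grow linearly in $r$ (Thm. 5). This is unconditional for deterministic rank-test algorithms, and holds for all algorithms under the randomized Exponential Time Hypothesis (ETH).

App. A discusses related works and the origins of our tools. App. C contains all proofs.

## 2 PRELIMINARY

Let $\mathcal G$ be a directed graph, possibly cyclic, on $\mathbf V=\mathbf L\cup\mathbf O$, where $\mathbf L$ is latent and $\mathbf O$ is observed. Put $N=|\mathbf V|$ and $n=|\mathbf O|$. The model is
$$\mathbf V=A\mathbf V+\epsilon .$$
Here $A$ has zero diagonal, $A_{X,V}\ne0$ exactly when $V\to X$, and $C=I-A$ is invertible. The noises are independent, non-constant and non-Gaussian. We write Pa, Ch, An and De for parents, children, ancestors and descendants, with a subscript $\mathbf L$ or $\mathbf O$ to restrict them. Throughout, each latent variable has at least two children and an observed descendant.

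The *family* of $V$ is $F(V)=\{V\}\cup\mathrm{Ch}(V)$. It is the support of column $c_V$ of $C$. We put $F(S)=\bigcup_{V\in S}F(V)$. For $Y,R\subseteq\mathbf V$, let $\nu(Y,R)$ be the size of a largest matching between $Y$ and $R$, where $X\in Y$ may be matched to $V\in R$ if $X\in F(V)$.

The *mixing matrix* $M$, with columns $m_V$, consists of the observed rows of $C^{-1}$. Thus $\mathbf O=M\epsilon$, and
$$Mc_L=0\quad(L\in\mathbf L),\qquad Mc_O=e_O\quad(O\in\mathbf O),\tag{1}$$
where $e_O$ is a unit vector.

We always assume *rank faithfulness*: each submatrix of $M$ has the largest rank attainable by weights on $\mathcal G$. This excludes a null set of weights. It implies that the support of $m_V$ is the observed part of $\{V\}\cup\mathrm{De}(V)$. Like LWL, we work in the limit of infinite data. We count evaluations of population statistics and exact linear-algebra operations, including one eigendecomposition.

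For comparison, LWL obtain ancestral relations under (H1) and the whole graph under (H2).

- **(H1)** $\mathcal G$ is acyclic with no edge from $\mathbf O$ to $\mathbf L$. Each $L\in\mathbf L$ has a *homologous surrogate*: a childless observed child $H$ with $\mathrm{An}_{\mathbf L}(H)=\mathrm{An}(L)\cup\{L\}$ and $\mathrm{An}_{\mathbf O}(H)\cap\mathrm{De}(L)=\emptyset$.
- **(H2)** (H1) holds. Moreover, for each $L\in\mathbf L$ and $L'\in\mathrm{An}(L)$, two observed children of $L$ have all their latent parents in $(\mathrm{An}(L)\cup\{L\})\setminus\{L'\}$.

We use three running examples.

- $\mathcal G_1$ has edges $L_1\to L_2,O_1,O_2$; $L_2\to L_3,O_2,O_3$; and $L_3\to O_3,O_4,O_5$. It satisfies (H1) but not (H2), and $L_2$ has only one pure child.
- $\mathcal G_2$ has edges $L_0\to L_1,L_2$; $L_1\to O_1,O_2,O_3$; $L_2\to O_4,O_5,O_6$; $O_1\to L_2$; $O_4\to L_1$; and $O_1\to O_4\to O_2\to O_5\to O_3\to O_6\to O_1$. It is hierarchical and cyclic, with no pure child and no homologous surrogate.
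- $\mathcal G_3$ has three latent roots, and one observed child $O_{ij}$ for each pair $L_i,L_j$.

## 3 PARTIAL RECOVERY

This section recovers $M$ and the number of latent variables. It adapts known ICA techniques as preparation for Sec. 4.

**Definition 1.** *(Surrogate system)* A surrogate system is a set $Y\subseteq\mathbf V$ with $|Y|=\nu(Y,\mathbf L)=|\mathbf L|$.

**Assumption 1.** *(Order $k$)* For each $L\in\mathbf L$, there are $k$ surrogate systems that avoid $L$ and have empty common intersection.

**Example.** For $L_1$ in $\mathcal G_1$, take $\{O_1,O_2,O_4\}$ and $\{L_2,L_3,O_5\}$.

We call $\mathcal G$ *separated* if it is acyclic, has no edge from $\mathbf O$ to $\mathbf L$, and satisfies $\mathrm{De}_{\mathbf O}(L)\neq\{O\}\cup\mathrm{De}(O)$ for all $L\in\mathbf L$ and $O\in\mathbf O$. The last condition comes from Salehkaleybar et al. (2020).

**Proposition 1.** *Under (H1), $\mathcal G$ is separated and satisfies Asmp. 1 with $k=2$.*

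**§ High-level Overview.** Asmp. 1 makes tensor powers of the columns of $M$ independent (Lem. 1). One matrix of statistics reveals the span of the next powers (Lem. 2). Simultaneous diagonalization then gives the columns.

**Lemma 1.** *Under Asmp. 1, the tensors $m_V^{\otimes k}$, $V\in\mathbf V$, are linearly independent.*

**Definition 2.** *(Tilted cumulant)* Let $d=k+1$ and $\varphi(u)=\mathbb E\,e^{\mathrm iu^\top\mathbf O}$. Define $\Gamma(u)\in\mathbb C^{n^d}$ by
$$\Gamma(u)_{j_1\dots j_d}=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\,\varphi(u)^{d-|\pi|}\prod_{B\in\pi}\mathbb E\Big[e^{\mathrm iu^\top\mathbf O}\prod_{b\in B}O_{j_b}\Big],$$
where $\pi$ runs over partitions of $\{1,\dots,d\}$. Put $\Sigma=\mathrm{Re}\,\mathbb E_u[\Gamma(u)\Gamma(u)^*]$ with $u\sim\mathcal N(0,I)$.

**Remark.** The integral over $u$ has a closed form. Each entry of $\Sigma$ is therefore the mean of an explicit function of $2d$ independent copies of $\mathbf O$, as in a kernel independence test. We count it as one statistic.

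**Lemma 2.** *Under Asmp. 1, if the noises have finite moments of order $d$, the column space of $\Sigma$ is $\mathrm{span}\{m_V^{\otimes d}:V\in\mathbf V\}$.*

> **Algorithm 1:** Partial recovery.
> 1. Let the columns of $U$ be a basis of the column space of $\Sigma$. Let $U_j$ consist of the rows with first index $j$.
> 2. Draw independent $\alpha,\beta\sim\mathcal N(0,I_n)$. Put $D_j=(\sum_i\alpha_iU_i)^{+}U_j$, where $+$ denotes the pseudoinverse.
> 3. For each eigenvector of $\sum_j\beta_jD_j$, output the vector of its eigenvalues under $D_1,\dots,D_n$.

**Theorem 1.** *Under Asmp. 1, with finite noise moments of order $k+1$, Alg. 1 almost surely returns $M$ up to permutation and scaling of columns. It uses $N^{O(k)}$ statistics and operations.*

## 4 FULL IDENTIFICATION

**Definition 3.** *(Surrogate group)* A set $T\subseteq\mathbf V$ is a surrogate group of a nonempty set $S$ if $|T|=|S|+1$ and $|F(S')\cap T|\ge|S'|+1$ for every nonempty $S'\subseteq S$.

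**Definition 4.** *(Surrogate sequence, width)* A surrogate sequence for $V\in\mathbf V$ is a list $(S_1,T_1),\dots,(S_p,T_p)$ such that:

1. the sets $S_i$ partition $\mathbf L\setminus\{V\}$, and $T_i$ is a surrogate group of $S_i$;
2. $T_i$ is disjoint from $F(V)$ and from $F(S_j)$ for all $j>i$.

The width $w(V)$ is the minimum of $\max_i|S_i|$ over these sequences. It is $\infty$ if none exists, and $0$ if $\mathbf L\setminus\{V\}$ is empty.

**Intuition.** Width one means that the other latent variables can be removed one at a time. Each needs two family members that lie outside the families of $V$ and of the other latent variables still present.

**Example.**

- In $\mathcal G_1$, a sequence for $L_1$ is $(\{L_3\},\{O_4,O_5\}),(\{L_2\},\{L_3,O_3\})$. It runs against the causal order and uses a latent surrogate. All three latent variables have width one.
- In $\mathcal G_2$, assign to $L_1,L_2,L_0$, in this order, the triples $\{O_1,O_2,O_3\}$, $\{O_4,O_5,O_6\}$, $\{L_0,L_1,L_2\}$. Each triple meets every family other than its owner's at most once. So every variable has width one.
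- In $\mathcal G_3$, use $(\{L_1,L_2\},\{L_1,L_2,O_{12}\})$ for $L_3$. For $O_{13}$, append $(\{L_3\},\{L_3,O_{23}\})$. By symmetry, all widths are at most two.

**Assumption 2.** *(Width $r\ge1$)* Every latent variable has width at most $r$. In addition, either **(a)** every observed variable has width at most $r$, or **(b)** $\mathcal G$ is known to be separated.

**Remark.** Case (a) uses no prior knowledge about edge directions. Case (b) uses the prior knowledge available in LWL's setting. Neither case bounds any degree.

**Proposition 2.** *Asmp. 2 implies Asmp. 1 with $k=r+1$.*

**Proposition 3.** *(H2) implies Asmp. 2(b) with $r=1$. If $\mathcal G$ is acyclic and each latent variable has two children, latent or observed, with no other parent, then Asmp. 2(a) holds with $r=1$.*

**§ High-level Overview.** Write $K_R=\mathrm{span}\{c_V:V\in R\}$. By Eq. (1), $M$ determines
$$K_{\mathbf L}=\ker M,\qquad K_{\mathbf L\cup\{O\}}=\{x:Mx\in\mathbb Re_O\}.$$
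We shrink these spaces until one column of $C$ remains. Every step removes whole columns (Lem. 3), and earlier steps never block access to a remaining column of small width (Lem. 4). Hence no backtracking is needed.

**§ Locating Surrogate Groups.**

**Definition 5.** *(Circuit)* For a subspace $K\subseteq\mathbb R^{\mathbf V}$, put $K[T]=\{x\in K:x_T=0\}$. A set $T$ is a circuit of $K$ if the coordinate functions indexed by $T$ are minimally linearly dependent on $K$.

We call $R$ *regular* if $\operatorname{rank}C_{Y,R}=\nu(Y,R)$ for all $Y$. The sets $\mathbf L$ and $\mathbf L\cup\{O\}$ are regular (Lem. 5 in App. C.1).

**Lemma 3.** *Let $R$ be regular and let $T$ be a circuit of $K_R$ with $|T|\ge2$. Put $S=\{V\in R:F(V)\cap T\ne\emptyset\}$. Then $T$ is a surrogate group of $S$, $K_R[T]=K_{R\setminus S}$, and $R\setminus S$ is regular.*

**Lemma 4.** *Suppose $w(V)\le r$ and $\{V\}\subsetneq R\subseteq\mathbf L\cup\{V\}$. Then $K_R$ has a circuit $T$ with $2\le|T|\le r+1$ and $c_V\in K_R[T]$.*

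**§ Recovering the Columns.** The algorithm does not know which latent variable it is approaching. It only ensures that some column outside the span $W$ of its earlier results survives.

> **Algorithm 2:** Full recovery.
>
> *Descend$(K,W)$:* while $K$ has a circuit $T$ with $2\le|T|\le r+1$ and $K[T]\not\subseteq W$, replace $K$ by $K[T]$. Return $K$.
>
> 1. Set $W=\{0\}$. While $W\ne K_{\mathbf L}$: compute $K=\text{Descend}(K_{\mathbf L},W)$, record a generator of $K$ if $\dim K=1$, and replace $W$ by $W+K$.
> 2. For each $O\in\mathbf O$:
>    - (a) Compute $K=\text{Descend}(K_{\mathbf L\cup\{O\}},K_{\mathbf L})$. If $\dim K=1$, record the $x\in K$ with $Mx=e_O$.
>    - (b) If $\mathcal G$ is known to be separated, do the following instead. For each row of $M$, mark the column of smallest support among those nonzero in that row. Record the solution of $Mx=e_O$ supported on the marked columns.
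> 3. If fewer than $N$ vectors were recorded, return them and report that some width exceeds $r$. Otherwise, let them be the columns of $\hat C$. Permute and scale its rows to obtain a unit diagonal, and call the result $I-\hat A$.

**Theorem 2.** *For any $\mathcal G$, given $M$, steps 1 and 2(a) record exactly the columns $c_V$ with $w(V)\le r$, up to scale when $V$ is latent. If $\mathcal G$ is separated, step 2(b) records every $c_O$. Alg. 2 uses $N^{r+O(1)}$ operations.*

**Remark.** Given $M$, choosing $r$ too small never produces a wrong column. One can increase $r$ until the algorithm finishes.

The next result strengthens LWL's partial-recovery theorem.

**Corollary 1.** *Under (H1), with finite third moments, $N^{O(r)}$ operations recover all ancestral relations and the children of every latent variable of width at most $r$.*

**§ Summary.** Our main result follows.

**Theorem 3.** *Suppose the model is rank faithful, satisfies Asmp. 2, and has finite noise moments of order $r+2$. In the limit of infinite data, Alg. 1 with $k=r+1$ followed by Alg. 2 uses $N^{O(r)}$ statistics and operations. Almost surely, $\hat C$ equals $C$ up to permutation and scaling of its rows and of its latent columns. Moreover:*

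1. *If $\mathcal G$ is acyclic, then $\hat A=A$ up to the names and scales of the latent variables. In particular, $\mathcal G$ is fully recovered.*
2. *In general, the possible outcomes of step 3 include the true model. They all have the same observed distribution and the same number of edges. They agree on the parents of every variable that lies on no cycle of $\mathcal G$.*

**Remark.** For $r=1$, third moments suffice. LWL use fourth moments and require nonzero excess kurtosis of the latent noises. They also invoke faithfulness to exclude algebraic coincidences, a role played here by rank faithfulness.

## 5 OPTIMALITY

**§ Finite Width Is Necessary.** Call an invertible matrix a *representation* of $M$ if its columns satisfy Eq. (1). Permuting and scaling its rows to obtain a unit diagonal gives a model with the same observed distribution (App. C.3). The number of edges of that model is the number of nonzero entries, written $\|\cdot\|_0$, minus $N$.

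**Theorem 4.** *The following are equivalent.*

1. *Every variable has finite width, and hence width at most $|\mathbf L|$.*
2. *$|F(S)\setminus F(V)|\ge|S|+1$ for all $V\in\mathbf V$ and all nonempty $S\subseteq\mathbf L\setminus\{V\}$.*
3. *Up to permutation and scaling of latent columns, $C$ is the only representation of $M$ with at most $\|C\|_0$ nonzero entries.*

*If $\mathcal G$ is acyclic and these statements fail, some competing representation in (3) gives an acyclic model.*

**Remark.** For acyclic graphs, Adams et al. (2021) already characterized this kind of identifiability. The point of Thm. 4 is that the classes solved by Thm. 3 exhaust the identifiable graphs.

**§ The Exponent Is Necessary.**

**Theorem 5.** *Consider recovering $\mathcal G$ from $M$, with correctly labelled columns. The model is promised to be rank faithful, to satisfy (H1), and to have all widths at most $r$.*

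1. *For $r\ge1$ and $N\ge3r+3$, a deterministic algorithm that only queries ranks of submatrices of $M$ needs at least $\binom{N-2r-2}{r+1}-1$ queries in the worst case.*
2. *No algorithm solves the problem for rational $M$ in time $N^{o(r)}$ times a polynomial in the input length, unless 3-SAT on $v$ variables has a randomized $2^{o(v)}$-time algorithm.*

**Intuition.** Under (H1), the mixing matrix and all ancestral relations are easy to find. The cost lies in passing from ancestors to parents.

## 6 CONCLUSION

Surrogate sequences place efficient recovery and identifiability on one scale. Width one extends recovery by homologous surrogates to graphs with latent hierarchies, observed causes of latent variables, and cycles. Every fixed width is tractable, and every identifiable graph has finite width. Under randomized ETH, the order of the exponent is optimal.

**Limitations.** We prove population guarantees and give no finite-sample bounds or experiments. On graphs satisfying (H2), the algorithm of LWL has a smaller polynomial cost. Thm. 5(2) concerns worst-case rank-faithful weights and does not establish hardness for random weights.

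## A RELATED WORKS

The closest works are LWL, Adams et al. (2021) and Dai et al. (2026). LWL's comparison of two ratios (their Thm. 4) is the prototype of our circuits of size two. Adams et al. recover a graph through sparse solutions of Eq. (1). The two cases at the end of our proof of Thm. 4 correspond to their bottleneck and strong non-redundancy conditions. Dai et al. relate ranks of $M$ to matching numbers, which they call edge ranks. Our Lem. 5 is a form of that duality, which goes back to Ingleton & Piff (1973). Their results also cover unidentifiable graphs, for which we recover only some columns. Our additions are the width, the descent with its exact guarantee, and the matching lower bounds.

Xia et al. (2026) avoid purity assumptions by seeking the sparsest solution of a conditional ICA problem. Cai & Hara (2026) learn sparsest graphs with mutually independent latent variables. Cai, Gao & Hara (2025) allow dependent latent variables but assume one latent parent per observed variable. The last two works use different prior knowledge, and we do not claim to contain their classes.

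Several tools are borrowed. Sec. 3 uses derivatives of the log characteristic function (Yeredor, 2000; Goyal et al., 2014), the differencing argument behind the Darmois–Skitovitch theorem (Kagan et al., 1973), and Jennrich's diagonalization (Leurgans et al., 1993). The descent is related to greedy construction of sparse null bases (Coleman & Pothen, 1986) and to verification decoding (Luby & Mitzenmacher, 2005). Anandkumar et al. (2013) use expansion to identify sparse columns. Cycle reversal is described by Lacerda et al. (2008). Encoding subset sums in Vandermonde-type minors is a standard device (see Khachiyan, 1995).

## B NOTATIONS

| Notation | Meaning |
|---|---|
| $F(V)$ | $V$ together with its children |
| $c_V$, $m_V$ | Columns of $C=I-A$ and of $M$ |
| $\nu(Y,R)$ | Matching number between $Y$ and the families of $R$ |
| $K_R$ | Span of $\{c_V:V\in R\}$ |
| $K[T]$ | Vectors of $K$ that vanish on $T$ |
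| $w(V)$ | Width of $V$ |

## C PROOF

### C.1 IMPORTANT LEMMAS

We use the matching theorems of Hall and König, and the fact that a generic matrix with a given support has rank equal to the matching number of that support. We also use the following results.

**Marcinkiewicz's Theorem** (see Kagan et al., 1973). If a characteristic function equals the exponential of a polynomial near zero, the distribution is Gaussian or constant.

**Isolation Lemma** (Mulmuley et al., 1987). Give $q$ elements independent uniform weights in $\{1,\dots,2q\}$. Any fixed nonempty collection of subsets has a unique member of minimum weight with probability at least $1/2$.

**Hardness of $s$-SUM** (Pătraşcu & Williams, 2010). Consider deciding whether $s$ of $q$ given integers, each of $O(s\log q)$ bits, sum to zero, where $s<q^{0.99}$. A $q^{o(s)}$-time algorithm yields a $2^{o(v)}$-time algorithm for 3-SAT. The proof is a reduction, so it also applies to randomized algorithms.

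**Lemma 5.** *The sets $R=\mathbf L$ and $R=\mathbf L\cup\{O\}$ are regular.*

*Proof.* By Eq. (1) and invertibility of $C$, the space $K_R$ is the kernel of $M_{\mathbf O\setminus R,\mathbf V}$. Computing $\dim K_R[Y]$ in two ways gives, for all weights,
$$|R|-\operatorname{rank}C_{Y,R}=N-|Y|-\operatorname{rank}M_{\mathbf O\setminus R,\mathbf V\setminus Y}.\tag{2}$$
By rank faithfulness, $C_{Y,R}$ therefore has its generic rank. Scaling columns makes the diagonal entries of $C$ free without changing any rank. So this generic rank is $\nu(Y,R)$. □

**Lemma 6.** *In a surrogate sequence, the sets $T_i$ are pairwise disjoint. For every $X\in T_i$, the set $T_i\setminus\{X\}$ can be perfectly matched to $S_i$.*

*Proof.* Def. 3 with $S'=S_i$ gives $T_i\subseteq F(S_i)$, and all earlier groups avoid $F(S_i)$. The second claim follows from Hall's theorem. □

### C.2 PROOF OF THEORETICAL RESULTS IN SEC. 3

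**Proof of Proposition 1.** Fix a homologous surrogate $H_L$ for each $L$. These are distinct, because $\mathrm{An}_{\mathbf L}(H_L)$ determines $L$. So $Y_1=\{H_L:L\in\mathbf L\}$ is a surrogate system.

Given $L$, follow a latent path $L=U_1\to\dots\to U_p$ until $U_p$ has no latent child. Choose a child $O'\ne H_{U_p}$ of $U_p$. Since $U_p$ has no latent descendant, $O'\notin Y_1$. Match $U_{i+1}$ to $U_i$, match $O'$ to $U_p$, and match the latent variables off the path to themselves. This shows that $Y_2=(\mathbf L\setminus\{L\})\cup\{O'\}$ is a surrogate system. Both systems avoid $L$, and they are disjoint.

Suppose $\mathrm{De}_{\mathbf O}(L)=\{O\}\cup\mathrm{De}(O)$. If $O\ne H_L$, then $O\in\mathrm{An}_{\mathbf O}(H_L)\cap\mathrm{De}(L)$, which (H1) forbids. If $O=H_L$, the right side is $\{H_L\}$, whereas the left side also contains $O'$. Hence $\mathcal G$ is separated. □

**Proof of Lemma 1.** For a surrogate system $Y$, Lem. 5 gives $K_{\mathbf L}[Y]=\{0\}$. So the columns of $M$ outside $Y$ are independent.

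Suppose $\sum_Va_Vm_V^{\otimes k}=0$. Fix $L$ and its systems $Y_1,\dots,Y_k$. Choose a linear form $\ell_j$ that equals $1$ on $m_L$ and vanishes on all other columns outside $Y_j$. Each $V\ne L$ lies outside some $Y_j$. Applying $\ell_1\otimes\dots\otimes\ell_k$ therefore gives $a_L=0$.

Finally, $\mathbf L$ is itself a surrogate system. So the observed columns are independent, and their coefficients vanish too. □

**Proof of Lemma 2.** Let $\varphi_V$ be the characteristic function of $\epsilon_V$. Where it is nonzero, put $g_V=(\varphi_V'/\varphi_V)^{(d-1)}$, a continuous function. Where $\varphi(u)\neq0$, the chain rule applied to a local logarithm gives
$$\Gamma(u)=(-\mathrm i\varphi(u))^d\,\nabla^d\log\varphi(u)=(-\mathrm i\varphi(u))^d\sum_Vg_V(m_V^\top u)\,m_V^{\otimes d}.\tag{3}$$
In the interior of the zero set of $\varphi$, all derivatives of $\varphi$ vanish, so $\Gamma=0$. By continuity, $\Gamma(u)$ lies in the complex span of the $m_V^{\otimes d}$ for every $u$.

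For real $z$, we have $z^\top\Sigma z=\mathbb E_u|z^\top\Gamma(u)|^2$. So $z\in\ker\Sigma$ exactly when $z^\top\Gamma\equiv0$. It remains to show that this forces $a_V:=z^\top m_V^{\otimes d}=0$ for every $V$.

By Eq. (3), $\sum_Xa_Xg_X(m_X^\top u)=0$ near zero. By Lem. 1, the columns of $M$ are nonzero and pairwise non-parallel. For each $X\ne V$, choose $y_X$ with $m_X^\top y_X=0$ and $m_V^\top y_X=1$. Taking finite differences with steps $hy_X$ removes every term except that of $V$. This leaves $a_V\Delta_h^{N-1}g_V(t)=0$ for all small $t$ and $h$.

A continuous function whose differences of a fixed order vanish on an interval is a polynomial there. If $a_V\neq0$, then $\log\varphi_V$ is thus a polynomial near zero, contradicting Marcinkiewicz's theorem. □

**Proof of Theorem 1.** By Lem. 1, $Z=[m_V^{\otimes k}]_V$ has full column rank. Hence so does $[m_V^{\otimes d}]_V$, as one sees by contracting one index with a generic vector. By Lem. 2, $U=[m_V^{\otimes d}]_VB$ for an invertible $B$, and so $U_j=Z\,\mathrm{diag}(M_{j,V})B$. Almost surely all $\alpha^\top m_V$ are nonzero, and then
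$$D_j=B^{-1}\,\mathrm{diag}\big(M_{j,V}/\alpha^\top m_V\big)\,B.$$
The vectors $m_V/\alpha^\top m_V$ are distinct, so $\sum_j\beta_jD_j$ almost surely has distinct eigenvalues. Its eigenvectors are the columns of $B^{-1}$, and step 3 outputs the vectors $m_V/\alpha^\top m_V$. All matrices have size $N^{O(k)}$. □

### C.3 PROOF OF THEORETICAL RESULTS IN SEC. 4

**Proof of Proposition 2.** Take a sequence for $L$ with all $|S_i|\le r$. Let $S_0=\{L\}$, and let $T_0$ consist of two children of $L$. The sets $T_0,\dots,T_p$ are disjoint and avoid $L$.

For $j=1,\dots,r+1$, delete from each $T_i$ its $j$-th element, or its last if $|T_i|<j$, and let $Y_j$ be the union of what remains. By Lem. 6, $Y_j$ is a surrogate system. Each element is deleted for some $j$, so the common intersection is empty. □

**Proof of Proposition 3.** Assume (H2). Separation follows from Prop. 1. Fix a latent $V$, and list the other latent variables as singletons in topological order.

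- For $L\notin\mathrm{De}(V)$, use the group $\{L,H_L\}$.
- For $L\in\mathrm{De}(V)$, use the two children that (H2) provides with $L'=V$.

In both cases the group avoids $F(V)$. The only latent families it meets are those of $L$ and its ancestors. Hence $w(V)\le1$.

For the second claim, designate two pure children of each latent variable, and fix any $V$. Put $U_0=V$. As long as $U_i$ is a designated child, let $U_{i+1}$ be its parent. This gives a chain $U_0,\dots,U_p$.

First list the latent variables off the chain in reverse topological order, each with its designated children. Such a child is also off the chain. It belongs only to its own family and its parent's, and it has already been listed if it is latent.

Then list $U_p,\dots,U_1$. Give $U_i$ the group $\{U_i,P_i\}$, where $P_i$ is its designated child other than $U_{i-1}$. The variable $P_i$ is off the chain and has only the parent $U_i$. By acyclicity, $U_i$ lies in none of $F(U_0),\dots,F(U_{i-1})$. So Def. 4 holds and $w(V)\le1$. □

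**Proof of Lemma 3.** Circuits of $K_R$ are the minimally dependent sets of rows of $C_{\mathbf V,R}$. By regularity, every proper subset of $T$ can be matched into $R$, but $T$ cannot. Hall's theorem gives $|S|=|T|-1$. So each $T\setminus\{X\}$ is perfectly matched to $S$.

For nonempty $S'\subseteq S$, choose $X\in F(S')\cap T$. The matching that avoids $X$ shows that $|F(S')\cap T|\ge|S'|+1$. Thus $T$ is a surrogate group of $S$.

The block $C_{T,S}$ has full column rank, and $C_{T,R\setminus S}=0$. Hence $K_R[T]=K_{R\setminus S}$, and for every $Y$,
$$\operatorname{rank}C_{Y\cup T,R}=|S|+\operatorname{rank}C_{Y,R\setminus S}.$$
The same identity for a generic matrix with this support reads $\nu(Y\cup T,R)=|S|+\nu(Y,R\setminus S)$. The left sides agree by regularity of $R$. So $R\setminus S$ is regular. □

**Proof of Lemma 4.** Take a sequence for $V$ with all $|S_i|\le r$. Let $i$ be the first index for which $S=S_i\cap R$ is nonempty. Put $Y=T_i\cap F(S)$, so that $|S|+1\le|Y|\le r+1$.

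The set $R$ contains no member of an earlier block, and $T_i$ avoids the families of $V$ and of all later blocks. So the rows of $C_{Y,R}$ are nonzero and supported on $S$. They are therefore dependent and contain a circuit $T$ with $|T|\ge2$. Since $T\cap F(V)=\emptyset$, we have $c_V\in K_R[T]$. □

**Proof of Theorem 2.** By Lems. 3 and 5, every space visited by Descend is $K_R$ for a regular $R$. Every $W$ is a sum of such spaces, so $W=K_{R'}$ for some $R'$. The condition $K\not\subseteq W$ means $R\not\subseteq R'$, and it holds throughout a call. Each round of step 1 thus enlarges $R'$.

*Every recorded vector is correct.* If a call ends in dimension one, it ends at some $R=\{V\}$. In step 2(a), this $V$ is $O$. Consider the pairs $(S,T)$ that Lem. 3 associates with the steps of the call. Their sets $S$ partition $\mathbf L\setminus\{V\}$, and each $T$ avoids the families of all variables that survive its step. They form a surrogate sequence, so $w(V)\le r$.

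*Every $V$ with $w(V)\le r$ is recorded.* If $V$ is latent, consider the call after which $V$ first enters $R'$. If $V$ is observed, consider its call in step 2(a). In both cases the final $R$ contains $V$, and $c_V\notin W$ during the call. If $R\ne\{V\}$, Lem. 4 supplies another permitted step, contradicting termination. So $R=\{V\}$.

*Step 2(b).* The columns nonzero in row $O$ are those of $O$ and its ancestors. The support of an ancestor's column contains that of $m_O$. The containment is strict, by acyclicity for observed ancestors and by separation for latent ones. So exactly the observed columns are marked. They are independent, and $c_O$ is supported on them. Hence $c_O$ is the recorded solution.

*Cost.* There are at most $N$ calls, each with at most $N$ steps. A step examines at most $N^{r+1}$ sets by Gaussian elimination. Step 3 needs one bipartite matching. □

**Proof of Corollary 1.** Prop. 1 and Thm. 1 give $M$, and step 2(b) labels its observed columns. Supports then give the ancestors of each observed variable.

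For distinct latent variables, $L\in\mathrm{An}(L')$ holds exactly when $\mathrm{supp}\,m_L\supseteq\mathrm{supp}\,m_{L'}$. For the "if" direction, note that the latter support contains $H_{L'}$.

Thm. 2 gives $F(L)$ whenever $w(L)\le r$. Within $F(L)$, the variable $L$ is the unique ancestor of all other members. □

**Proof of Theorem 3.** By Prop. 2 and Thm. 1, Alg. 1 returns $MQ^{-1}$ for a scaled permutation matrix $Q$. This change only renames and rescales the coordinates in Alg. 2. By Thm. 2, $\hat C=QC\Delta$, where $\Delta$ permutes and scales the latent columns.

Each outcome of step 3 is a matrix $Q'C\Delta$ with unit diagonal, where $Q'$ is a scaled permutation matrix. With the independent noises $Q'\epsilon$, it generates the variables $\Delta^{-1}\mathbf V$, whose observed part is $\mathbf O$. It has $\|C\|_0-N$ edges. The same computation applies to any representation $C'$, because the observed rows of $C'^{-1}$ equal $M$ by Eq. (1).

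The outcomes correspond to perfect matchings in the support of $C$. The diagonal matching gives $\Delta^{-1}C\Delta$, which is the true model with its latent variables renamed and rescaled. Every matching is a permutation whose nontrivial cycles are directed cycles of $\mathcal G$. So a variable on no cycle keeps its own row, and hence its parents. If $\mathcal G$ is acyclic, only the diagonal matching exists. □

### C.4 PROOF OF THEORETICAL RESULTS IN SEC. 5

**Proof of Theorem 4.**

*(1)⇒(2).* Take a sequence for $V$. Each block that meets $S$ contributes at least $|S\cap S_i|+1$ elements of $T_i$ to $F(S)\setminus F(V)$. The $T_i$ are disjoint, so these contributions add.

*(2)⇒(1).* Start from $R=\mathbf L\cup\{V\}$. Suppose $S=R\setminus\{V\}$ is nonempty. The rows of $C_{\mathbf V,R}$ indexed by $F(S)\setminus F(V)$ are nonzero and supported on $S$, and there are more than $|S|$ of them. So they contain a circuit of size at least two that avoids $F(V)$. Apply Lem. 3 and repeat until $R=\{V\}$. The resulting pairs form a surrogate sequence.

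*(2)⇒(3).* Let $R=\mathbf L\cup\{V\}$ and $x=C_{\mathbf V,R}\,t$, where $t_V\ne0$ and $t$ has another nonzero entry. We claim that
$$\|x\|_0>|F(V)|.\tag{4}$$
Let $Y$ be the zero set of $x$. By regularity and König's theorem, the support of $C_{Y,R}$ is covered by rows $Y_1$ and columns $R_1$ with
$$|Y_1|+|R_1|=\operatorname{rank}C_{Y,R}<|R|.$$
The rows in $Y\setminus Y_1$ are supported on $R_1$ and have rank at least $|R_1|$. They annihilate $t$, so $t_{R_1}=0$.

Thus $R_2=R\setminus R_1$ contains $V$ and another variable. Also $F(R_2)\cap Y\subseteq Y_1$ and $|Y_1|\le|R_2|-1$. Applying statement (2) to $S=R_2\setminus\{V\}$ gives
$$\|x\|_0\ge|F(R_2)|-|R_2|+1\ge|F(V)|+1,$$
which proves the claim.

Now let $C'$ be a representation. Its latent columns form a basis of $K_{\mathbf L}$. Choose a nonzero term in the determinant of the change of basis. This term labels those columns so that $c'_L$ has a nonzero coefficient on $c_L$. For observed columns, $c'_O\in c_O+K_{\mathbf L}$. By Eq. (4), $\|c'_V\|_0\ge\|c_V\|_0$ for every $V$, with equality only if $c'_V$ is a multiple of $c_V$. Summing over $V$ gives (3).

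*(3)⇒(2).* Suppose $V$ and $S$ violate (2), with $S$ minimal. Since $|F(S)\setminus F(V)|\le|S|$, some nonzero $z\in K_S$ has at most one nonzero entry outside $F(V)$. As $Mz=0$ and $M$ has no zero column, $z$ also has a nonzero entry in $F(V)$.

Choose $\lambda\neq0$ so that $x=c_V-\lambda z$ vanishes at such an entry. Then $\|x\|_0\le|F(V)|$, and $x$ is parallel to no column of $C$. Replacing $c_V$ by $x$ gives a representation that violates (3).

*Acyclicity of the competitor.* Let $\mathcal G$ be acyclic. If $S\subseteq\mathrm{De}(V)$, then $x_V=1$ and all new edges point from $V$ to its descendants. So the new model is acyclic.

Otherwise, let $U$ be the topologically first non-descendant of $V$ in $S$. Then $U\notin F(V)\cup F(S\setminus\{U\})$. Minimality forces $S=\{U\}$, and hence $\mathrm{Ch}(U)\subseteq F(V)$. Some topological order therefore places $U$ immediately before $V$.

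- If $V\notin\mathrm{Ch}(U)$, exchanging $U$ and $V$ in this order gives a topological order of the new model.
- If $V\in\mathrm{Ch}(U)$, choose $\lambda$ so that $x_V=0$. Exchanging rows $U$ and $V$ then makes the new matrix triangular. □

**Proof of Theorem 5.**

*The graphs.* Take latent variables $L_0,\dots,L_r$ and observed variables $H_0,\dots,H_r,X_1,\dots,X_q$, so that $N=q+2r+2$. Put $\mathbf L'=\{L_1,\dots,L_r\}$. For a set $T$ of $r+1$ of the $X_i$, define $\mathcal G_T$ by
$$F(L_0)=\mathbf V\setminus T,\qquad F(L_j)=\{L_j,H_j,X_1,\dots,X_q\}\quad(j\ge1),$$
with all observed variables childless. Each $H_j$ is a homologous surrogate of $L_j$, so (H1) holds. The following sequences show that all widths are at most $r$.

- For $L_0$, use $(\mathbf L',T)$.
- For any $H_j$, use $(\mathbf L',T),(\{L_0\},\{L_0,L_1\})$.
- For any other $V$, use $(\{L_j\},\{L_j,H_j\})$ for $j=0,\dots,r$, omitting $L_j=V$.

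The observed block of $M$ is the identity. So for rows $P$ and columns $Q$,
$$\operatorname{rank}M_{P,Q}=\operatorname{rank}M_{\mathbf O,\,Q\cup(\mathbf O\setminus P)}-|\mathbf O\setminus P|.\tag{5}$$
By Eq. (2), each such rank is determined by $\operatorname{rank}C_{Y,\mathbf L}$ for a single set $Y$, which depends only on $P$ and $Q$.

*Part 1.* We claim that for $Y\ne T$,
$$\nu(Y,\mathbf L)=\min\{|Y|,\ \nu(Y,\mathbf L')+1\}.\tag{6}$$
The upper bound is immediate, and equality is clear if $Y$ can be matched into $\mathbf L'$.

Otherwise, $Y$ is dependent in the matroid with rank function $\nu(\cdot,\mathbf L')$. In that matroid $T$ is a spanning circuit. So either $Y$ contains a circuit other than $T$, or $Y\supsetneq T$. In both cases, some $X\in Y\setminus T$ can be deleted from $Y$ without lowering its rank. Matching $X$ to $L_0$ proves Eq. (6).

The right side of Eq. (6) does not depend on $T$. An adversary who answers according to it eliminates at most one candidate $T$ per query. The algorithm cannot stop while two candidates remain, which gives the bound.

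*Part 2.* First suppose we are given distinct positive integers $x_1,\dots,x_q$ and a target $\sigma$, and exactly one $(r+1)$-subset sums to $\sigma$. Let $T$ be the corresponding set of variables $X_i$. We construct a rank-faithful mixing matrix for $\mathcal G_T$ without knowing $T$.

Define an $N\times(r+1)$ matrix $D$ by the following rows, where $e_j\in\mathbb R^r$ and $j\ge1$.

| Row | First entry | Remaining entries |
|---|---|---|
| $L_0$, $H_0$ | $1$ | $0$ |
| $L_j$ | $b^{2j-1}$ | $e_j$ |
| $H_j$ | $b^{2j}$ | $e_j$ |
| $X_i$ | $x_i^{r+1}-\sigma x_i^r$ | $(1,x_i,\dots,x_i^{r-1})$ |

Each maximal minor of $D$ is an integer polynomial in $b$. Choose an integer $b\geq 2$ larger than the absolute values of all their coefficients. Hadamard's bound gives such a $b$ of polynomial bit length. None of the nonzero polynomials vanishes at $b$.

Let $D'$ be $D$ without its first column. All square minors of a Vandermonde matrix with distinct positive nodes are nonzero. Hence $\operatorname{rank}D'_Y=\nu(Y,\mathbf L')$ for every $Y$. Indeed, both equal $\min(r,a+p)$, where $p$ counts the $X_i$ in $Y$ and $a$ counts the $j\ge1$ for which $Y$ meets $\{L_j,H_j\}$.

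**Claim.** If $|Y|=r+1$ and $\operatorname{rank}D'_Y=r$, then $\det D_Y=0$ exactly when $Y=T$.

The rows of $D'_Y$ satisfy a unique linear relation up to scale. Its coefficients are the cofactors of the first column of $D_Y$. There are three cases.

- If $Y$ contains $L_0$ or $H_0$, the relation involves only that row. The determinant is its nonzero cofactor.
- If the relation involves some $L_j$ or $H_j$ with $j\ge1$, the determinant is a nonconstant polynomial in $b$, so it is nonzero.
- Otherwise the relation involves only rows $X_i$. Any $r$ of these are independent, so $Y$ consists of $r+1$ of them. The determinant is a nonzero Vandermonde determinant times $\pm(\sum_{X_i\in Y}x_i-\sigma)$.

This proves the claim.

Now put $M=[-D_{\mathbf O}D_{\mathbf L}^{-1},\ I]$, where subscripts select rows and $D_{\mathbf L}$ is unit lower triangular. This matrix is computable in polynomial time, and $MD=0$.

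To see that $M$ comes from $\mathcal G_T$, subtract from the first column of $D$ the combination of the other columns that makes it vanish on $T$. This leaves all maximal minors unchanged. Every entry of the new column outside $T$ is nonzero: apply the claim to that row together with $r$ rows of $T$. The resulting columns have supports $F(L_0),\dots,F(L_r)$ and unit diagonal entries. Adding unit vectors for the observed variables gives a matrix $C=I-A$ on $\mathcal G_T$ that satisfies Eq. (1).

A maximal minor of $C_{\mathbf V,\mathbf L}$ vanishes only if $Y=T$ or $\nu(Y,\mathbf L')<r$. In both cases it vanishes for all weights on $\mathcal G_T$. So the rows of $C_{\mathbf V,\mathbf L}$ have the same bases, and hence the same ranks, as for generic weights. By Eqs. (2) and (5), the model is rank faithful. Recovering its graph reveals $T$.

It remains to remove the assumptions of uniqueness and distinctness. Take any $(r+1)$-SUM instance, shifted to nonnegative integers $y_1,\dots,y_q$ with target $\tau$. Draw independent uniform $\omega_i\in\{1,\dots,2q\}$, and put
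$$B=2q(r+1)+1,\qquad x_i=y_iB^2+\omega_iB+i.$$
The $x_i$ are distinct and positive. Sums of $r+1$ of them produce no carries from the last two base-$B$ digits.

For each $0\le t<B^2$, construct $M$ with target $\sigma=\tau B^2+t$. Run the supposed recovery algorithm up to its time bound, and check whether the returned set solves the original instance. This never accepts an instance without a solution. If a solution exists, then by the Isolation Lemma, with probability at least $1/2$ some target has exactly one solution. That solution is then found.

Since $N\le3q$, a running time of $N^{o(r)}$ times a polynomial would solve $(r+1)$-SUM in randomized time $q^{o(r)}$. The theorem of Pătraşcu & Williams completes the proof. □
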